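# A SHORT PROOF OF THE STATIONARY-POINT BOUND FOR GLOBAL ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Understanding Attention Mechanisms* gives a sample size beyond which stationary points of a two-layer network with a sparse attention mask predict well. We give a short, elementary proof. Monotonicity of the activation and its derivative reduces the probabilistic part to counting intersections of three half-spaces. The deterministic part follows by completing a square. The argument uses no parameter nets, Lipschitz estimates for gradients, or perturbation of inverse matrices. It gives failure probability $n^{-3}$ and shows that a sample size logarithmic in the input dimension suffices. We also resolve a mismatch of moments in the original argument, which affects what the constant in the error bound may depend on.

## 1 INTRODUCTION

Attention lets a network weight its inputs by their relevance, and it has become a standard part of neural architectures (Bahdanau et al., 2014; Vaswani et al., 2017). One way to explain its success is to show that it lowers the amount of data needed for training. *Understanding Attention Mechanisms*, cited below as UAM, takes this approach for a two-layer network with a learned sparse mask. Its Theorem 1 states that, under conditions on the population landscape, roughly $s_0^2pd/\gamma^2$ samples force stationary points of the empirical loss to have squared prediction error of order $\gamma^2$. Here $p$ is the input dimension, $d$ the width and $s_0$ the sparsity.

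Results of this kind usually rest on uniform convergence of gradients. Mei et al. (2018) obtain it by covering the parameter space, and Foster et al. (2018) by a chain rule for vector-valued Rademacher complexities. UAM follows the first route. It combines nets of three parameter balls with a continuity estimate for the gradient, and it treats the population risk by perturbing a covariance matrix and its inverse. We know of no simpler earlier proof. A later manuscript, *Analyzing Attention Mechanisms through Lens of Sample Complexity and Loss Landscape*, announces similar results, but we know it only through its abstract.

Our tools are classical. Symmetrization followed by counting is due to Vapnik & Chervonenkis (1971). Writing a function as an average of indicators of its level sets underlies the theory of VC-major classes (Dudley, 1987), and half-space representations of networks appear in Barron (1992). The principle that weight norms can replace network size in such bounds appears in Bartlett (1996). The closest recent use we know is Glasgow & Bruna (2026, Lemma 15), who use intersections of two half-spaces to prove uniform convergence for shallow networks.

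Our contribution is to reduce the theorem of UAM to one counting argument of this kind and one variance inequality. The only nontrivial result we quote is the number of subsets that half-spaces cut from a finite set.

## 2 ATTENTION MODEL

A parameter $\theta=(a,W,v)$ consists of a mask $a\in\mathbb R^p$, a matrix $W\in\mathbb R^{p\times d}$ with columns $w_j$, and output weights $v\in\mathbb R^d$. UAM writes $w^{(1)}$ for $W$ and $w^{(2)}$ for $v$. With the softplus activation $\phi(z)=\tau^{-1}\log(1+e^{\tau z})$, the features, network and empirical loss are

$$\Phi_j(x)=\phi(\langle w_j,x\odot a\rangle),\qquad f=\langle v,\Phi\rangle,\qquad R_n(\theta)=\frac1{2n}\sum_{i=1}^n(f(x_i)-y_i)^2 .$$

Writing $x^{(k)}$ for the $k$th coordinate of $x$, the derivative of $f$ in $W_{kj}$ is

$$h_{kj}(x)=v_ja_kx^{(k)}\phi'(\langle w_j,x\odot a\rangle).$$

The labels are $y_i=f^\star(x_i)+\epsilon_i$, where $f^\star=\langle v^\star,\Phi^\star\rangle$ is the network of a true parameter $\theta^\star$. Put $u=f-f^\star$, and let $\mathbb E_n$ denote the sample average. A stationary point of $R_n$ satisfies

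$$\mathbb E_n[(u-\epsilon)\Phi_j]=0,\qquad \mathbb E_n[(u-\epsilon)h_{kj}]=0\qquad\text{for all }k,j. \tag{1}$$

We never use stationarity in $a$. Population moments of $u$, $\Phi$ and $h_{kj}$ are taken over a fresh input with $\theta$ held fixed.

## 3 LOSS LANDSCAPE ANALYSIS OF THE GLOBAL ATTENTION MODEL

Section 3.1 states the theorem, Section 3.2 examines its constant, and Section 3.3 compares the two proofs.

### 3.1 Prediction error of stationary points

Let

$$\Sigma=\operatorname{cov}(\Phi),\qquad r=\operatorname{cov}(\Phi,f^\star),\qquad D(x)=\|\Phi(x)-\Phi^\star(x)\|_2 .$$

The assumptions are those of UAM, with positive constants in place of order symbols. Appendix A explains the correspondence.

(A1) The inputs $x_i$ are i.i.d. and $\|x_i\|_\infty<C_x$.

(A2) All parameters, including $\theta^\star$, satisfy $\|W\|_F<C_1$ and $\|v\|_2<C_2$.

(A3) The errors $\epsilon_i$ are independent of each other and of the inputs, and $\mathbb Ee^{\lambda\epsilon_i}\le e^{\lambda^2C_3^2/2}$ for all $\lambda\in\mathbb R$.

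(A4) All masks, including $a^\star$, lie in $[0,1]^p$ and have at most $s_0$ nonzero entries, where $1\le s_0\le p$.

(A5) $\lambda_{\min}(\Sigma)\ge C_\phi$. Moreover, if $\mathbb ED\ge c_1\gamma$ and $\|v-\Sigma^{-1}r\|_2\le c_0\gamma$, then some $h_{kj}$ has $\operatorname{sd}(h_{kj})\ge c_0$ and $|\operatorname{cor}(u,h_{kj})|\ge c_0$.

(A6) $|\mathbb Eu|\le\alpha\gamma/\sqrt{s_0}$, where $\alpha$ is the constant in (7) below.

Let $C_0$ be an upper bound for $\sqrt d/\tau$. UAM fixes $d$ and takes $\tau$ large, and $C_0=1$ covers every $\tau\ge\sqrt d$. The symbols $\lesssim$ and $\gtrsim$ hide factors depending only on $C_x,C_0,C_1,C_2,C_3,C_\phi,c_0,c_1$. In a sample size condition the hidden factor is taken sufficiently large.

Finally, let $\kappa\in[1,\infty]$ be the least constant such that $(\mathbb ED^2)^{1/2}\le\kappa\,\mathbb ED$ for all parameters. It depends on the model and the input law, but not on $n$ or $\gamma$.

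**Theorem 1.** *Assume (A1) to (A4). Then $\kappa<\infty$. Let $\gamma>0$ and $\eta=C_1C_2C_x$, and suppose that*

$$n\gtrsim\frac{s_0^2C_1^2C_x^2\eta^2}{\gamma^2}\log\Big(\frac{s_0\eta}{\gamma}\Big)(pd+p+d). \tag{2}$$

*With probability at least $1-n^{-3}$, every stationary point at which (A5) and (A6) hold satisfies*

$$\mathbb E\big(f(x)-\mathbb E(y\mid x)\big)^2\lesssim\kappa^2\gamma^2. \tag{3}$$

*If (A5) is read with $(\mathbb ED^2)^{1/2}$ in place of $\mathbb ED$, then (3) holds without the factor $\kappa^2$.*

**Remark:** Since $\kappa$ is a constant of the model, (3) is the $O(\gamma^2)$ bound of UAM at the same sample size. The proof needs much less than (2).

**Corollary 1.** *(a) If $L=s_0\eta/\gamma\ge e$, condition (2) may be replaced by*

$$n\gtrsim L^2\min\{p\log L,\ s_0\log(pL)\}.$$

*(b) If all masks satisfy $\|a\|_1=1$, then $s_0$ may be replaced by $1$ in (2).*

Part (a) removes the factor $d$ and makes the dependence on $p$ logarithmic. Part (b) recovers Corollary 1 of UAM.

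### 3.2 Discussion: the constant in the error bound

UAM states (A5) with the first moment of $D$. Its proof then uses $\mathbb ED=o(\gamma)$ as though it gave $\mathbb ED^2=o(\gamma^2)$. Theorem 1 covers both the printed assumption and the second-moment assumption that this step requires.

One may also read the printed (A5) as holding at every accuracy level. In that case $\kappa$ again disappears, and only one additional level is needed. Write

$$B_0=C_1C_x+C_0,\qquad B=B_0\sqrt{s_0}.$$

**Proposition 1.** *In Theorem 1, let $\gamma\le c_0/(2C_x)$. Suppose that (A5) also holds at $(a,W,\Sigma^{-1}r)$ with $\gamma^2/B$ in place of $\gamma$. Then (3) holds at the stationary point $(a,W,v)$ without the factor $\kappa^2$.*

If only the first moment is used, and only at level $\gamma$, no proof can give a constant independent of the input law.

**Proposition 2.** *Fix $\tau,c_0,c_1,\alpha>0$. Let $p=s_0=2$, $d=1$, $C_x=C_1=C_2=2$ and $C_\phi=1/20$. For every sufficiently small $\gamma$ there is a noiseless model satisfying (A1) to (A4) with the following property. With probability tending to one as $n\to\infty$, some stationary point satisfies (A5) and (A6) and has $\mathbb Eu^2\ge\gamma^{3/2}/8$.*

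### 3.3 Discussion: comparison with the original proof

The proof rests on two observations. First, $u\Phi_j$ and $uh_{kj}$ are linear combinations of products of at most three monotone functions of linear forms. One event about half-spaces therefore controls both layers at all parameters. This replaces the nets and the continuity estimate. It also supplies two steps that UAM only sketches:

- uniformity of the noise term over the parameters;
- uniformity of the first-layer gradient, where a net argument must handle the Lipschitz constant $\tau/4$ of $\phi'$.

Second, we have the identity

$$u-\langle v-v^\star,\Phi\rangle=\langle v^\star,\Phi-\Phi^\star\rangle .$$

At a stationary point $u$ is almost uncorrelated with $\Phi$, so subtracting a linear function of $\Phi$ can barely reduce its variance. Accurate features therefore give accurate predictions directly. There is no need to compare $\Sigma$, $\Sigma^{-1}$ or $v$ with their true values.

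## 4 CONCLUSIONS

The stationary-point bound for global attention follows from a count of half-spaces and a completed square. In this proof, sparsity of the mask reduces both the size of the features and the number of relevant half-spaces. The second effect gives the logarithmic dependence on $p$. As in UAM, the result is conditional on the landscape assumption (A5), which we do not attempt to verify for particular data.

# Appendices

Appendix A matches our assumptions with the original ones. Appendix B contains the proofs, and Section B.1 alone proves the main theorem.

## A JUSTIFICATION OF THE FORM OF ASSUMPTIONS (A1)–(A6)

Assumptions (A1) to (A4) are as in UAM, except that we omit its bound on $\|\mathbb E\Phi^\star\|_2$, which we do not need.

In (A5), UAM writes that a standard deviation and a correlation are "$O(1)$". Its proof uses this to mean bounded away from zero in absolute value. It requires this property whenever $v=\Sigma^{-1}r+o(\gamma)$, which yields a constant $c_0$ as in our statement. Indeed, if no $c_0$ worked, violations with $c_0=1,\frac12,\frac13,\dots$ would form a sequence with $v=\Sigma^{-1}r+o(\gamma)$ along which the property fails. Our (A6) follows from the original condition $\mathbb Eu=o(\gamma/\sqrt{s_0})$.

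Assumption (A5) cannot hold on the whole ball in (A2), because $\Sigma=0$ at $W=0$. It must therefore restrict the parameters under consideration. We impose (A5) and (A6) only at the stationary point in question, which covers every parameter set on which they hold throughout.

## B PROOFS

We use the following fact (Cover, 1965; Sauer, 1972): *the half-spaces $\{x:\langle w,x\rangle>t\}$ of $\mathbb R^p$ cut at most $(eM/(p+1))^{p+1}$ different subsets from any $M\ge p+1$ points.* We allow $w=0$. Suprema over half-spaces may be restricted to rational $(w,t)$, since every half-space indicator is a pointwise limit of such indicators. All suprema below are thus measurable.

### B.1 PROOF OF THEOREM 1

Let $\mathcal G$ be the class of functions $x\mapsto\psi(\langle w,x\rangle)$ with $w\in\mathbb R^p$ and $\psi:\mathbb R\to[0,1]$ continuous and nondecreasing. It contains the constant $1$.

**Lemma 1.** *Let $n\ge p+1$, $N=(2en/(p+1))^{3(p+1)}$ and $\delta=2\sqrt{(\log N)/n}$. With probability at least $1-n^{-3}$, every product $G$ of three members of $\mathcal G$ satisfies*

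$$|\mathbb E_nG-\mathbb EG|\le\delta,\qquad|\mathbb E_n[\epsilon G]|\le C_3\delta. \tag{4}$$

*Proof.* We have

$$g_1(x)g_2(x)g_3(x)=\int_{[0,1]^3}\mathbf 1\{g_1(x)>t_1,\ g_2(x)>t_2,\ g_3(x)>t_3\}\,dt .$$

It therefore suffices to prove (4) for all $G=\mathbf 1_A$, where $A$ is an intersection of three half-spaces. These sets cut at most $N$ subsets from $2n$ points.

Suppose that $\xi_1,\dots,\xi_n$ are independent with $\mathbb Ee^{\lambda\xi_i}\le e^{\lambda^2/2}$, and that $T\subset[-1,1]^n$ has at most $N$ elements. Bounding a maximum by a sum gives

$$\mathbb E\max_{z\in T}e^{\delta|\langle\xi,z\rangle|}\le2Ne^{n\delta^2/2}. \tag{5}$$

Put $Z_1=\sup_A|(\mathbb E_n-\mathbb E)\mathbf 1_A|$ and $Z_2=\sup_A|\mathbb E_n[\epsilon\mathbf 1_A]|/C_3$. Conditioning on the inputs and taking $\xi_i=\epsilon_i/C_3$ bounds $\mathbb Ee^{n\delta Z_2}$ by the right side of (5).

For $Z_1$, take independent copies $x_i'$ of the inputs and independent uniform signs $\xi_i$. Jensen's inequality and the symmetry between $x_i$ and $x_i'$ give

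$$\mathbb Ee^{n\delta Z_1}\le\mathbb E\sup_A\exp\Big(\delta\Big|\sum_i\xi_i\big(\mathbf 1_A(x_i)-\mathbf 1_A(x_i')\big)\Big|\Big).$$

Conditionally on the $2n$ points, (5) applies again.

By Markov's inequality, each of $Z_1,Z_2$ exceeds $\delta$ with probability at most $2Ne^{-n\delta^2/2}=2/N$. Since $k\log(2en/k)$ increases on $[1,2n]$, we have $N\ge(2en)^3$, and so $4/N\le n^{-3}$. $\square$

*Proof of Theorem 1.* In parts (a) and (b) we assume (4) and $\delta\le\alpha\gamma/s_0$, and fix a stationary point satisfying (A5) and (A6). Part (c) checks the sample size and the finiteness of $\kappa$.

**a. Covariances at a stationary point**

All functions are considered on the cube $\|x\|_\infty\le C_x$. There $\|x\odot a\|_2\le\sqrt{s_0}C_x$. Since $0\le\phi(z)\le|z|+1/\tau$,

$$0\le\Phi_j\le b_j:=\sqrt{s_0}C_x\|w_j\|_2+1/\tau,\qquad\|b\|_2\le B .$$

Thus $\Phi_j$ is $b_j$ times a member of $\mathcal G$, and likewise for the true features. By Cauchy–Schwarz, $u$ is a linear combination of members of $\mathcal G$ whose coefficients have absolute sum at most $2C_2B$.

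Next, $\phi'$ is continuous and increasing with values in $[0,1]$. Splitting $x^{(k)}$ into its positive and negative parts shows that $h_{kj}=v_ja_kC_x(H_+-H_-)$, where each of $H_\pm$ is a product of two members of $\mathcal G$.

For any product $H$ of two members of $\mathcal G$,

$$\mathbb E_n[(u-\epsilon)H]-\operatorname{cov}(u,H)=(\mathbb E_n-\mathbb E)[uH]-\mathbb E_n[\epsilon H]+\mathbb Eu\,\mathbb EH .$$

By (4), the right side has absolute value at most $\rho:=(2C_2B+C_3)\delta+|\mathbb Eu|$. Put $\zeta=\operatorname{cov}(\Phi,u)$. Linearity in $H$ and the stationarity equations (1) now give

$$\|\zeta\|_2\le B\rho,\qquad|\operatorname{cov}(u,h_{kj})|\le2C_2C_x\rho. \tag{6}$$

By (A6) and the bound on $\delta$, we have $\rho\le(2C_2B_0+C_3+1)\alpha\gamma/\sqrt{s_0}$. With

$$\alpha=\frac{c_0C_\phi}{B_0(2C_2B_0+C_3+1)}, \tag{7}$$

the bounds (6) become

$$\|\zeta\|_2\le c_0C_\phi\gamma,\qquad|\operatorname{cov}(u,h_{kj})|\lesssim\gamma. \tag{8}$$

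**b. Prediction error**

By (A6) it is enough to bound $\operatorname{var}(u)$. Since $\zeta=\Sigma v-r$, (8) gives $\|v-\Sigma^{-1}r\|_2\le c_0\gamma$.

If $\mathbb ED\ge c_1\gamma$, then (A5) provides $k,j$ with

$$c_0^2\operatorname{sd}(u)\le|\operatorname{cov}(u,h_{kj})|\lesssim\gamma,$$

as required.

For the other case, completing the square shows that for every $\beta\in\mathbb R^d$,

$$\operatorname{var}(u-\langle\beta,\Phi\rangle)\ge\operatorname{var}(u)-2\|\beta\|_2\|\zeta\|_2+C_\phi\|\beta\|_2^2\ge\operatorname{var}(u)-\|\zeta\|_2^2/C_\phi .$$

Take $\beta=v-v^\star$, so that $u-\langle\beta,\Phi\rangle=\langle v^\star,\Phi-\Phi^\star\rangle$. By (8),

$$\operatorname{var}(u)\le c_0^2C_\phi\gamma^2+C_2^2\,\mathbb ED^2. \tag{9}$$

If $\mathbb ED<c_1\gamma$, then $\mathbb ED^2\le\kappa^2c_1^2\gamma^2$, and (3) follows. Under the second-moment reading of (A5), this case is simply $\mathbb ED^2<c_1^2\gamma^2$, and $\kappa$ does not enter.

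**c. Sample size and constants**

Let $L=s_0\eta/\gamma$. If $L<e$, then $|u|\le2C_2B\lesssim\gamma$ at every parameter, and (3) is trivial. Otherwise (2) gives $m:=n/(p+1)\ge KL^2\log L$, where the constant $K\ge1$ is as large as we choose. Since $\log(2em)/m$ decreases for $m\ge1$,

$$\delta^2=\frac{12\log(2em)}{m}\le\frac{12(3+\log(2eK))}{KL^2}\le\Big(\frac{\alpha\eta}{L}\Big)^2=\Big(\frac{\alpha\gamma}{s_0}\Big)^2 \tag{10}$$

for large $K$. Lemma 1 therefore supplies the hypotheses of parts (a) and (b).

Finally, all preactivations lie in $[-B,B]$, where $0<\phi'(-B)\le\phi'\le1$. With $Q=W^\top\operatorname{diag}(a)-W^{\star\top}\operatorname{diag}(a^\star)$, this gives

$$\phi'(-B)\|Qx\|_2\le D(x)\le\|Qx\|_2 .$$

The seminorms $\mathbb E\|Qx\|_2$ and $(\mathbb E\|Qx\|_2^2)^{1/2}$ on the finite-dimensional space $\mathbb R^{d\times p}$ have the same kernel, so they are equivalent. Hence $\kappa<\infty$. $\square$

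### B.2 PROOF OF COROLLARY 1

*Proof.* (a) The estimate (10) used only $n\gtrsim pL^2\log L$, which is the first bound.

For the second, every member of $\mathcal G$ used in the proof has a direction $w$ with at most $s_0$ nonzero entries. Put $m=n/(s_0+1)$. Applying the counting fact to each support of size $s_0$, such half-spaces cut at most $p^{s_0}(2em)^{s_0+1}$ subsets from $2n$ points. Lemma 1 thus holds for this subclass with

$$N=(2epm)^{3(s_0+1)},\qquad\delta^2=\frac{12\log(2epm)}{m}.$$

If $m\ge KL^2\log(pL)$, this $\delta^2$ satisfies the two inequalities in (10).

(b) The mask size enters Section B.1 only through $\|a\|_2^2\le s_0$. If $\|a\|_1=1$, then $\|a\|_2^2\le1$, and (A6) implies $|\mathbb Eu|\le\alpha\gamma$. The proof therefore runs with $1$ in place of $s_0$. $\square$

### B.3 PROOF OF PROPOSITION 1

*Proof.* The case $L<e$ is trivial as before, so we may use (8) and (9). If $\mathbb ED<c_1\gamma^2/B$, then $D\le2B$ gives $\mathbb ED^2\le2c_1\gamma^2$, and (9) and (A6) finish the proof.

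Otherwise, let bars denote quantities at $(a,W,\bar v)$, where $\bar v=\Sigma^{-1}r$. Since $v-\bar v=\Sigma^{-1}\zeta$, (8) yields

$$\operatorname{var}(u-\bar u)=\zeta^\top\Sigma^{-1}\zeta\lesssim\gamma^2,\qquad|h_{kj}-\bar h_{kj}|\le C_xc_0\gamma\le c_0^2/2 .$$

Choose $k,j$ by (A5) at $(a,W,\bar v)$. Using $|h_{kj}|\le C_2C_x$, we obtain

$$c_0^2\operatorname{sd}(\bar u)\le|\operatorname{cov}(\bar u,\bar h_{kj})|\le|\operatorname{cov}(u,h_{kj})|+C_2C_x\operatorname{sd}(u-\bar u)+\tfrac12c_0^2\operatorname{sd}(\bar u).$$

Hence $\operatorname{sd}(\bar u)\lesssim\gamma$, and so $\operatorname{sd}(u)\lesssim\gamma$. Together with (A6), this proves the claim. $\square$

### B.4 PROOF OF PROPOSITION 2

*Proof.* Put $q=\gamma^{3/2}$. Let $x^{(1)}$ and $x^{(2)}$ be independent Bernoulli variables with means $1/2$ and $q$, and let $y=f^\star(x)=\phi(x^{(1)}+x^{(2)})$.

For $\ell\in\{0,1\}$, let $\bar y_\ell$ be the mean label among samples with $x^{(1)}=\ell$. By the law of large numbers, with probability tending to one both groups are nonempty and $|\bar y_\ell-\phi(\ell)|\le2q$. On this event define

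$$a=(1,0),\qquad v=\bar y_0/\phi(0),\qquad W=(w,0)^\top,\quad w=\phi^{-1}(\bar y_1/v).$$

Then $v=1+O(q)$ and $w=1+O(q)$, with constants depending only on $\tau$. In particular, (A2) holds for small $\gamma$.

The network equals $\bar y_\ell$ on group $\ell$, so its residuals sum to zero on each group. Its derivatives in $v$, $W_{11}$ and $a_1$ are constant on each group. Its derivatives in $W_{21}$ and $a_2$ vanish, because $a_2=W_{21}=0$. The full gradient of $R_n$ is therefore zero.

Since $D\le|w-1|+x^{(2)}$, both $\mathbb ED$ and $|\mathbb Eu|$ are $O(q)=o(\gamma)$. Since $\phi'\ge1/2$ on $[0,\infty)$, for small $\gamma$ we also have

$$\Sigma=\tfrac14(\phi(w)-\phi(0))^2\ge w^2/16\ge1/20 .$$

Thus (A6) holds, and (A5) holds with its second clause vacuous. However, $f$ depends only on $x^{(1)}$, so

$$\mathbb Eu^2\ge\mathbb E\operatorname{var}(f^\star\mid x^{(1)})\ge q(1-q)/4\ge\gamma^{3/2}/8.\qquad\square$$

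## REFERENCES

[UAM] *Understanding attention mechanisms.* Manuscript. See Theorem 1 and Appendices B and E.1.

*Analyzing attention mechanisms through lens of sample complexity and loss landscape.* Manuscript.

Dzmitry Bahdanau, Kyunghyun Cho, and Yoshua Bengio. Neural machine translation by jointly learning to align and translate. arXiv:1409.0473, 2014.

Andrew R. Barron. Neural net approximation. In *Proceedings of the Seventh Yale Workshop on Adaptive and Learning Systems*, 1992.

Peter L. Bartlett. For valid generalization, the size of the weights is more important than the size of the network. In *Advances in Neural Information Processing Systems*, 1996.

Thomas M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14:326–334, 1965.

Richard M. Dudley. Universal Donsker classes and metric entropy. *The Annals of Probability*, 15:1306–1326, 1987.

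Dylan J. Foster, Ayush Sekhari, and Karthik Sridharan. Uniform convergence of gradients for non-convex learning and optimization. arXiv:1810.11059, 2018.

Margalit Glasgow and Joan Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010, 2026.

Song Mei, Yu Bai, and Andrea Montanari. The landscape of empirical risk for nonconvex losses. *The Annals of Statistics*, 46(6A):2747–2774, 2018.

Norbert Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

Vladimir N. Vapnik and Alexey Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.

Ashish Vaswani et al. Attention is all you need. In *Advances in Neural Information Processing Systems*, 2017.
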